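# Minimax Rates for the Recent History Functional Linear Model When the Window Reaches Before the Start of the Study

Claude

*Autonomous unpublished manuscript*

## Abstract

In the recent history functional linear model, the response at time $t$ depends on the predictor over the window $[t-\delta_1,t-\delta_2]$. Kim (2010) estimates the regression surface only for $t\ge\delta_1$, since earlier windows reach into a past that was never recorded. We determine how far this region can be extended.

We assume known lags, a known density of visit times, a surface of Hölder smoothness $r\ge1$, and errors uncorrelated with the predictor throughout the study. The predictor has an unknown stationary covariance, whose spectral density at high frequencies is $|\xi|^{-2\tau}$ times a nonvanishing analytic function of $\xi^{-2}$. This includes the Matérn family.

If $\tau$ is not an integer, the pointwise minimax risk from sparse data on the recorded part of an early window is $n^{-\min(\gamma,\omega/2)+o(1)}$. Here $\gamma=r/(2r+4\tau+2)$, and $\omega$ is a ratio of elliptic integrals that depends only on the point, the lags and the length of the study. On the unrecorded part, the risk is of order $(\log n)^{-r}$. Two noisy visits per subject attain these rates, and complete noise-free curves remove neither the barrier $n^{-\omega/2}$ nor the logarithmic one. If $\tau$ is an integer, the barrier $n^{-\omega/2}$ is absent, but the unrecorded part may be unidentifiable.

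# Chapter 1. Introduction

Kim (2010) introduced the recent history functional linear model

$$Y_i(t)=\alpha(t)+\int_{\Delta_t}\beta(s,t)X_i(s)\,ds+\zeta_i(t),\qquad \Delta_t=[t-\delta_1,t-\delta_2],\tag{1.1}$$

for subjects followed over $[0,T]$, where $0\le\delta_2<\delta_1<T$ and $\zeta_i$ is an error process. Theorem 1 of that dissertation treats sparse longitudinal data, with $\beta$ expanded in a fixed number of basis functions. It gives uniform consistency over $s\in\Delta_t$ and $t\in[\delta_1,T]$.

The excluded period can be long. The liver cirrhosis analysis in Kim (2010) has $\delta_1=1000$ and $T=2500$ days, so no surface is fitted for the first 40% of the study. The historical model of Malfait and Ramsay (2003) cuts the integral at time 0. This is appropriate when the process begins at time 0, but not when time 0 is only the date of enrolment. In the latter case the earlier values of $X_i$ still act on the response, and they are correlated with the recorded values.

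We keep (1.1) for all $t\in[0,T]$ and ask how well $\beta(s,t)$ can be estimated when $t<\delta_1$. We let $\beta$ range over a Hölder ball of order $r$, and we take a stationary predictor whose spectrum decays like $|\xi|^{-2\tau}$ with an analytic correction. The precise conditions are in Appendix A. The answer involves

$$\gamma=\frac{r}{2r+4\tau+2}$$

and, for $t<\delta_1$ and $0<s<t-\delta_2$, the ratio

$$\omega(s,t)=\frac{\displaystyle\int_0^s\{(x+a)\,x\,(b-x)(T-x)\}^{-1/2}dx}{\displaystyle\int_0^b\{(x+a)\,x\,(b-x)(T-x)\}^{-1/2}dx},\qquad a=\delta_1-t,\quad b=t-\delta_2.\tag{1.2}$$

**Table 1.1:** Minimax risk at an interior point of the window, from sparse data under (A1)–(A4).

| Location | $\tau$ not an integer | $\tau$ an integer |
|---|---|---|
| $t\ge\delta_1$ | $n^{-\gamma+o(1)}$ | $n^{-\gamma+o(1)}$ |
| $t<\delta_1$, $s>0$ | $n^{-\min\{\gamma,\ \omega(s,t)/2\}+o(1)}$ | $n^{-\gamma+o(1)}$ |
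| $s<0$ | $(\log n)^{-r}$ | at best $(\log n)^{-r}$; not identified for Matérn predictors |

The first row is a benchmark, and the other two are the subject of this work. Since $\omega(s,t)\to0$ as $s\downarrow0$, a fractional predictor creates a boundary layer at the start of the study. Within this layer the exponent varies continuously with position. It is not improved by a smoother surface, by more visits, or by knowledge of the covariance.

Chapter 2 reviews related work. Chapter 3 presents the estimator and the theorems, and Chapter 4 lists open questions. Assumptions, proofs and the explicit covariance estimators are collected in the appendices.

# Chapter 2. Literature Review

## 2.1 Historical Functional Linear Models

Kim (2010) builds on the covariance smoothing of Yao et al. (2005). Liu et al. (2019) and Xun et al. (2022) estimate the lags, and Kneip et al. (2026) combine concurrent and historical effects. Yan and Yao (2026) establish minimax rates for functional linear regression from sparse to dense designs, with the predictor sampled over the whole range of integration. We know of no minimax rates for a window that is partly unobservable.

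## 2.2 Presample Values in Distributed Lag Models

In discrete time, the contribution of the unrecorded past is called the truncation remainder. Pakes and Griliches (1984) identify lag coefficients in short panels by restricting the predictor process, for example to an autoregression. Our integer case is a continuous-time counterpart of their idea. Future exposures have been used to correct for unmeasured confounding by Flanders et al. (2015), and the predictor values after the window play that role here.

## 2.3 Truncated Integral Transforms

The closest mathematical results come from tomography. Defrise et al. (2006) use analytic continuation to recover a function from its Hilbert transform on an interval that overlaps its support. Alaifari et al. (2016) obtain deterministic Hölder stability on part of the overlap, and their power is exactly the ratio (1.2). The formula is therefore theirs. Their proof uses singular function asymptotics, derived from a differential operator that intertwines with the Hilbert transform.

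We show that the same ratio governs a nonparametric class of covariance kernels of every fractional order. Our argument uses no intertwining operator, gives matching pointwise statistical bounds, and allows the kernel to be unknown.

García-Ferrero and Rüland (2020) prove logarithmic stability for the fractional Laplacian and related operators by reduction to a moment problem. We use that strategy on the unrecorded part of the window. The passage from a modulus of continuity to a linear estimator follows Donoho (1994).

# Chapter 3. The Recent History Functional Linear Model in the Initial Period

## 3.1 Introduction

For $\delta_2<t<\delta_1$, time splits into three intervals. On $[-a,0]$ the predictor acts but is not recorded. On $[0,b]$ it acts and is recorded. On $[b,T]$ it is recorded and known not to act.

An apparent effect on the third interval must be caused by omission of the first. We show that this apparent effect is an explicit weight times a function analytic off $[-a,0]$. It can therefore be continued from $[b,T]$ into $(0,b)$ and removed. The cost of the continuation is the harmonic measure of $[b,T]$ relative to $[-a,0]$, which is (1.2).

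## 3.2 Data and Model

For subjects $i=1,\dots,n$ and visits $j=1,\dots,N_i$, we observe a time $T_{ij}\in[0,T]$ together with

$$X_{ij}=X_i(T_{ij})+e_{ij},\qquad Y_{ij}=Y_i(T_{ij})+e'_{ij}.$$

The numbers $N_i\ge2$ are bounded. The mean functions and the law of $\zeta_i$ are unknown.

Write $\operatorname{cov}\{X(u),X(s)\}=G(u-s)$. Assumption (A3) on $G$ covers the Matérn covariances of smoothness $\tau-1/2$, the fractional Ornstein–Uhlenbeck processes of Hurst index $\tau-1/2$, and all rational spectra. An independent random intercept, or any independent stationary band-limited process, may be added to these.

Put $\beta_t(s)=\beta(s,t)1_{\Delta_t}(s)$ and $S(x)=\int_0^xG$. For $u,t\in[0,T]$,

$$\operatorname{cov}\{X(u),Y(t)\}=(G*\beta_t)(u)=\int S(u-s)\,d\beta_t(s)=:(\mathcal T\beta)(u,t).\tag{3.1}$$

Throughout, we fix $t_0\in(0,T)$ and a point $s_0$ in the interior of $\Delta_{t_0}=[-a,b]$. The minimax risk is

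$$R_n=\inf_{\hat\beta}\ \sup\ E|\hat\beta-\beta(s_0,t_0)|,$$

where the supremum runs over all distributions satisfying (A1)–(A4).

## 3.3 Estimation and Asymptotic Properties

### 3.3.1 Proposed estimation algorithm

Fix $\eta\in(0,1/2)$, put $\varepsilon=n^{-1/2+\eta}$, and divide the subjects into two halves. Appendix C constructs two preliminary estimators.

The first half gives an estimator $\hat S$ satisfying

$$E\|\hat S-S\|^2_{L^2[-2T,2T]}\le C\varepsilon^2.\tag{3.2}$$

Substituting $\hat S$ in (3.1) defines $\hat{\mathcal T}$. For each $\Psi\in L^2([0,T]^2)$, the second half gives an unbiased estimator $\hat L(\Psi)$ of $\langle\Psi,\mathcal T\beta\rangle$, with variance at most $C\|\Psi\|_2^2/n$.

Let $\mathcal B$ be the Hölder ball in (A4). From a fixed dense sequence in $L^2([0,T]^2)$, take the first $\hat\Psi$ that minimizes

$$\hat J(\Psi)=\sup_{\beta\in\mathcal B}\big|\beta(s_0,t_0)-\langle\Psi,\hat{\mathcal T}\beta\rangle\big|+\varepsilon\|\Psi\|_2$$

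to within $1/n$. The estimator is $\hat\beta=\hat L(\hat\Psi)$. It uses two visits per subject and does not require $\tau$.

### 3.3.2 Minimax rates

**Theorem 1.** *Assume (A1)–(A4) and let $s_0>0$. Put $\omega_0=\omega(s_0,t_0)$ if $\tau$ is not an integer and $t_0<\delta_1$, and put $\omega_0=1$ otherwise. Then*

$$\lim_{n\to\infty}\frac{\log R_n}{\log n}=-\min\Big(\gamma,\frac{\omega_0}{2}\Big).$$

*For every $\kappa<\min(\gamma,\omega_0/2)$, the proposed estimator with sufficiently small $\eta$ has maximal risk $O(n^{-\kappa})$.*

The next result concerns the effect of the predictor at a time when no subject was observed.

**Theorem 2.** *Assume (A1)–(A4) and let $s_0<0$. If $\tau$ is not an integer, then*

$$c(\log n)^{-r}\le R_n\le C(\log n)^{-r}$$

*for large $n$, and the proposed estimator attains the upper bound. If $\tau$ is an integer, the lower bound still holds. For a Gaussian Matérn predictor with integer $\tau$, the value $\beta(s_0,t_0)$ is not identified even by the law of the complete curves on $[0,T]$.*

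### 3.3.3 Lower bounds for completely observed trajectories

Let $R_n^*(G)$ be the minimax risk in a more informative experiment. The predictor is centred Gaussian with known covariance $G$, and the curves $X_i$ and $Y_i$ are observed exactly on all of $[0,T]$.

**Theorem 3.** *Assume (A2) and (A4), and let $G$ be any covariance satisfying (A3).*

*(i) If $\tau$ is not an integer, $t_0<\delta_1$ and $s_0>0$, then $R_n^*(G)\ge n^{-\omega(s_0,t_0)/2-o(1)}$.*

*(ii) If $s_0<0$, then $R_n^*(G)\ge c(\log n)^{-r}$ for large $n$.*

Thus, for non-integer $\tau$, two noisy visits and complete curves have the same minimax exponent wherever $\omega\le2\gamma$. Letting $s_0\downarrow0$ gives a second consequence for such $\tau$. For every $t_0\in(\delta_2,\delta_1)$, however close to $\delta_1$, the minimax risk in the supremum norm over the recorded part $[0,t_0-\delta_2]$ is not $O(n^{-\kappa})$ for any $\kappa>0$.

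The analyticity in (A3) cannot be weakened to infinite differentiability.

**Proposition 1.** *Let $0<s_0<\min(a,b)$. There is a stationary Gaussian predictor with spectral density $\xi^{-2}/M(\xi^{-2})$, where $M$ is positive and infinitely differentiable on $[0,\infty)$, for which the law of the complete curves on $[0,T]$ does not identify $\beta(s_0,t_0)$.*

## 3.4 Discussion

The two kinds of predictor have opposite advantages. An Ornstein–Uhlenbeck process transmits its past only through $X(0)$. The recorded part of the window then keeps its usual exponent, and the unrecorded part is lost. A fractional process transmits enough of its past to identify the whole window, but this same dependence confounds the recorded part.

As an illustration, take $T=2500$ and $(\delta_1,\delta_2)=(1000,0)$, with $r=2$ and $\tau=3/2$. Then $\gamma=1/6$, while $\omega(50,500)\approx0.23$ and $\omega(250,500)\approx0.54$. The exponent is $1/6$ at the second point and about $0.115$ at the first. No increase in $r$ improves the value $0.115$.

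Our lower bounds concern Hölder surfaces, and make no claim about a fixed finite basis. Our upper bounds require stationarity and errors uncorrelated with the predictor outside the window. Chapter 5 of Kim (2010) imposes neither of these two conditions. Dropping them enlarges the model, so the lower bounds persist.

# Chapter 4. Future Work

Theorem 1 leaves the factor $n^{o(1)}$ undetermined. Its behaviour as $\tau$ approaches an integer would show how large a sample is needed before the boundary layer appears. It would also be useful to allow unknown lags. Finally, if the response feeds back into the predictor, only the gap $(t-\delta_2,t]$ remains available as a control interval. This suggests a role for the second lag in identification.

# Appendix A. Assumptions

The lags are known. The constants $\tau>1/2$, $r\ge1$, $L>0$, $m\ge2$, $A\ge2$ and $B\ge A^2$ are fixed, with $A$ and $B$ large enough that the class below is nonempty.

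**(A1)** The $N_i$ are nonrandom, with $2\le N_i\le m$. The $T_{ij}$ are i.i.d. with a known density $f$ satisfying $1/B\le f\le B$ on $[0,T]$, and are independent of the processes. The measurement errors are centred and independent of each other and of everything else.

**(A2)** The pairs $(X_i,\zeta_i)$ are i.i.d. jointly measurable processes, and (1.1) holds for $t\in[0,T]$. We have $\operatorname{cov}\{X(u),\zeta(t)\}=0$ for all $u,t\in[0,T]$. The fourth moments of $X(s)$, of $\alpha(t)+\zeta(t)$ and of the measurement errors are at most $B$.

**(A3)** On $[-\delta_1,T]$ the predictor has covariance $G(u-s)$, where $G(x)=(2\pi)^{-1}\int e^{i\xi x}\mu(d\xi)$ for a symmetric measure $\mu$ of mass at most $A$. On $|\xi|\ge A$, this measure has density

$$|\xi|^{-2\tau}/M(\xi^{-2}),$$

where $M$ is holomorphic on $|z|<4/A^2$ and satisfies $1/A\le|M|\le A$ there.

**(A4)** The surface $\beta$ is the restriction of a function in $\mathcal B$, the ball of radius $L$ in the Hölder space $C^r(\mathbb R^2)$.

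# Appendix B. Proofs

Put $q=\lceil\tau\rceil$, $\sigma=q-\tau\in[0,1)$, $p=2q+\lceil r\rceil$ and $D=-i\partial$. Constants $c,C$ may depend on fixed quantities, including $(s_0,t_0)$ and auxiliary parameters such as $\theta,\rho,\eta$. They do not depend on the member of the class, or on $n,\varepsilon,k,N$.

## B.1 Preliminaries

**Harmonic measure.** Let $I_0=[x_1,x_2]$ and $I_1=[x_3,x_4]$, with $x_2<x_3$. By the harmonic measure of this pair we mean the continuous function on the Riemann sphere that equals 0 on $I_0$, equals 1 on $I_1$, and is harmonic elsewhere.

Take the branch of $\prod_j(z-x_j)^{-1/2}$ off the two intervals that is positive on $(x_2,x_3)$. It is $O(|z|^{-2})$ at infinity and has imaginary boundary values on both intervals. The harmonic measure is therefore the real part of its integral from $x_2$, divided by its integral over $(x_2,x_3)$. In particular, it is strictly increasing on the gap and continuous in the endpoints. For the pair $[-a,0]$, $[b,T]$, it equals (1.2), and its value at $s_0\in(0,b)$ tends to 1 as $a\downarrow0$.

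**The fractional Laplacian.** For $0<\sigma<1$,

$$|D|^{2\sigma}u(x)=c_\sigma\,\mathrm{p.v.}\!\int\frac{u(x)-u(y)}{|x-y|^{1+2\sigma}}dy,\qquad c_\sigma>0.$$

Let $J=(l,l')$ and $W(x)=|(x-l)(l'-x)|^\sigma$. We use three facts.

**(F1)** (Riesz's formula; see Bucur, 2016.) Let $u$ be continuous and compactly supported on $\mathbb R\setminus J$. Extend it to $J$ by

$$\frac{\sin\pi\sigma}{\pi}\,W(x)\int_{\mathbb R\setminus J}\frac{u(y)}{W(y)|x-y|}dy.$$

The extension is continuous on $\mathbb R$, and its image under $|D|^{2\sigma}$ vanishes on $J$.

**(F2)** (Acosta et al., 2018.) If $p_j$ are the orthonormal polynomials for the weight $W$ on $J$, then on $J$

$$|D|^{2\sigma}(1_JWp_j)=\frac{\Gamma(2\sigma+j+1)}{j!}\,p_j.$$

**(F3)** If $u$ is continuous, smooth on $J$ and zero off $J$, then $|u|\le W\sup_J\big||D|^{2\sigma}u\big|/\Gamma(2\sigma+1)$ on $J$. This follows by comparison with $1_JW$, using (F2) with $j=0$. Indeed, the fractional Laplacian of a compactly supported function is positive at a positive global maximum.

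**Lemma 1.** *Write $M(z)=\sum_jM_jz^j$ and $P_k(\xi)=\sum_{j\le k}M_j\xi^{2k-2j}$.*

*(i) For $k\ge q$ there is a continuous $Q_k$ with $\|Q_k\|_\infty\le C^k$ such that, for all $g\in C_c^\infty$,*

$$P_k(D)(G*g)=(-\partial^2)^{k-q}|D|^{2\sigma}g+Q_k*g.$$

*(ii) The functions $G(e^y)$ and $S(e^y)$ extend to entire functions of $y$, bounded on each disc uniformly over (A3).*

*Proof.* Cauchy's estimate gives $|M_j|\le A(A/2)^{2j}$. Hence $|P_k(\xi)-\xi^{2k}M(\xi^{-2})|\le A^{2k+1}$ for $|\xi|\ge A$, and $|P_k(\xi)|\le C^k$ for $|\xi|\le A$. Since $2\tau>1$, the signed measure $P_k\,d\mu-|\xi|^{2k-2\tau}d\xi$ has total variation at most $C^k$. Its inverse Fourier transform is $Q_k$, which proves (i).

For (ii), the frequencies $|\xi|<A$ contribute an entire function. It remains to continue

$$\int_A^\infty \exp(\pm i\xi e^y)\,\frac{\xi^{-2\tau}}{M(\xi^{-2})}\,d\xi.$$

The density is holomorphic on the universal cover of $\{|\xi|>A/2\}$, with modulus at most $A|\xi|^{-2\tau}$. Replace the path by the arc from $A$ to $Ae^{i\vartheta}$, followed by the ray of argument $\vartheta$. The new integral is holomorphic on the strip $|\vartheta+\operatorname{Im}y\mp\pi/2|<\pi/2$. By Cauchy's theorem, these functions agree on overlaps and agree with the original integral for real $y$. They are locally bounded uniformly over (A3). Finally, $S(e^y)$ is a primitive of $e^yG(e^y)$. ∎

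## B.2 Stability

Define $\|g\|_{-p}=\sup\{|\int g\phi|:\|\phi\|_{C^p}\le1\}$.

**Lemma 2.** *Let $s_0>0$ and $0<\theta<\omega_0$. There is $\rho>0$ with the following property. Suppose $g$ is bounded and supported in $[-a-\rho,b+\rho]$, with $\|g\|_{-p}\le U$ and $\|G*g\|_{L^2[0,T]}\le V$. Then, for all $\phi\in C_c^\infty(-\rho,\rho)$,*

$$|(\phi*g)(s_0)|\le C\|\phi\|_{C^p}\,U^{1-\theta}V^\theta.$$

*Proof.* We may assume $\|\phi\|_{C^p}=U=1$ and $0<V\le1$. If $a\le0$, replace it by a positive number so small that (1.2) exceeds $\theta$. Put $u=\phi*g$, $w=G*u$ and $J=(\rho,T-\rho)$. Then $|u|\le1$, and the derivatives of $w$ of orders $0,\dots,2q$ are at most $CV$ on $J$.

*Step 1: reduction to the fractional Laplacian.* On $J$ define

$$v_1=\sum_{j\ge0}M_j(-\partial^2)^{q-j}w,\qquad v_2=|D|^{2\sigma}u-v_1,$$

where negative powers of $\partial$ denote repeated integration from $\rho$. A $2i$-fold integral has operator norm at most $T^{2i}/(2i)!$. The series therefore converges, and $|v_1|\le CV$. For $k\ge q$, Lemma 1 gives

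$$(-\partial^2)^{k-q}v_2=-Q_k*u-\sum_{j>k}M_j(-\partial^2)^{k-j}w,$$

which is bounded by $C^k$. Interpolating for the odd derivatives, we obtain $|v_2^{(j)}|\le C^{j+1}$ on $J$ for all $j$. Thus $v_2$ extends to an entire function, with uniform bounds on discs.

*Step 2: the analytic part.* Suppose $\sigma>0$, and put $I_0=[-a-2\rho,\rho]$ and $I_1=[b+2\rho,T-\rho]$. Taylor approximation gives $|\langle v_2,p_j\rangle_W|\le C^{j+1}/j!$, while $|p_j(z)|\le\{C(1+|z|)\}^{j+1}$. Hence

$$H_0=\sum_{j\ge0}\frac{j!}{\Gamma(2\sigma+j+1)}\langle v_2,p_j\rangle_W\,p_j$$

is entire, with uniform bounds on discs. By (F2), $|D|^{2\sigma}(1_JWH_0)=v_2$ on $J$. Define

$$H(z)=H_0(z)+\frac{\sin\pi\sigma}{\pi}\int_{I_0}\frac{u(y)}{W(y)(z-y)}dy.$$

Since $\sigma<1$, this function is holomorphic off $I_0$ and uniformly bounded on compact subsets of $\mathbb C\setminus I_0$.

By (F1), $1_J(u-WH)$ is continuous and has fractional Laplacian $v_1$ on $J$. Then (F3) gives

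$$|u-WH|\le CVW\quad\text{on }J.\tag{B.1}$$

As $u=0$ on $I_1$, we have $|H|\le CV$ there.

If $\sigma=0$, then (B.1) holds with $W=1$ and the entire function $H=v_2$. In that case we take $I_0=[-a',0]$ with $a'>0$ as small as we wish. In both cases, for small $\rho$, the harmonic measure $\tilde\omega$ of the pair $I_0,I_1$ satisfies $\tilde\omega(s_0)>\theta$.

*Step 3: continuation.* Let $g_\infty\ge0$ be the Green function of the complement of $I_0$ with pole at infinity. Put $\omega'=\tilde\omega-c(1+g_\infty)$, with $c>0$ so small that $\omega'(s_0)>\theta$. The set $\{\omega'>0\}$ has compact closure in $\mathbb C\setminus I_0$, so $|H|\le C$ on it.

The function $\log|H|-\omega'\log V$ is subharmonic on $\{\omega'>0\}\setminus I_1$. It is at most $\log C$ on the boundary, both where $\omega'=0$ and on $I_1$. The maximum principle gives $|H(s_0)|\le CV^\theta$, and (B.1) completes the proof. ∎

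Define the modulus of continuity

$$\Omega(\varepsilon)=\sup\{|\beta(s_0,t_0)|:\beta\in\mathcal B,\ \|\mathcal T\beta\|_2\le\varepsilon\}.$$

**Lemma 3.** *The following hold for small $\varepsilon$.*

*(i) If $s_0>0$ and $0<\theta<\min(\omega_0,2\gamma)$, then $\Omega(\varepsilon)\le C\varepsilon^\theta$.*

*(ii) If $s_0<0$ and $\sigma>0$, then $\Omega(\varepsilon)\le C\{\log(1/\varepsilon)\}^{-r}$.*

*Proof.* Let $K$ be an even Schwartz function whose Fourier transform equals 1 on $[-1,1]$ and vanishes off $[-2,2]$. Put $K_h=h^{-1}K(\cdot/h)$. If a bounded function is $C^r$ near a point, convolution with $K_h$ changes its value there by $O(h^r)$. Fix $\beta\in\mathcal B$ with $\|\mathcal T\beta\|_2\le\varepsilon$.

(i) Let $\Lambda$ be a smooth kernel on $[-1,1]$ with integral 1 and vanishing moments of orders $1,\dots,\lceil r\rceil$. Put $g_h=\int\Lambda_h(t-t_0)\beta_t\,dt$ for $h\le h_0$, where $h_0\le\rho$ is small and fixed. These functions are uniformly bounded, and uniformly $C^r$ near $s_0$. Moreover,

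$$|g_h(s_0)-\beta(s_0,t_0)|\le Ch^r,\qquad \|G*g_h\|_{L^2[0,T]}\le C\varepsilon h^{-1/2},\qquad \|g_h-g_{2h}\|_{-p}\le Ch^r.$$

The second bound is the Cauchy–Schwarz inequality. The third holds because

$$t\mapsto\int\beta_t\phi=\int_{\delta_2}^{\delta_1}\beta(t-v,t)\phi(t-v)\,dv$$

has $C^r$ norm at most $C\|\phi\|_{C^p}$.

Let $h_i=2^{-i}h_0$, and choose $h$ among these numbers with $h\asymp\varepsilon^{1/(r+2\tau+1)}$. Put $\ell=\varepsilon^{\eta'}$, with $\eta'>0$ so small that $\ell>h$. We split $g_h(s_0)$ into three frequency ranges.

*High frequencies.* We have $|g_h(s_0)-K_h*g_h(s_0)|\le Ch^r\le C\varepsilon^{2\gamma}$.

*Middle frequencies.* Define $\psi$ by

$$\hat\psi(\xi)=\{\hat K(h\xi)-\hat K(\ell\xi)\}\,|\xi|^{2\tau}M(\xi^{-2}).$$

This is supported in $1/\ell\le|\xi|\le2/h$, and $\psi*G=K_h-K_\ell$. We have $\|\psi\|_2\le Ch^{-2\tau-1/2}$ and $|\hat\psi^{(j)}(\xi)|\le C_j|\xi|^{2\tau-j}$. Integration by parts gives $|\psi(x)|\le C_j\ell^{\,j-2\tau-1}|x|^{-j}$ for $j>2\tau+1$. Now $0<s_0<T$ and $G*g_h$ is bounded on $\mathbb R$. Splitting the convolution $\psi*(G*g_h)$ at the ends of $[0,T]$, we obtain

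$$|(K_h-K_\ell)*g_h(s_0)|\le C\varepsilon h^{-2\tau-1}+C_j\ell^{\,j-2\tau-1}\le C\varepsilon^{2\gamma}$$

for a large fixed $j$.

*Low frequencies.* Let $\phi$ be $K_\ell$ times a fixed cutoff in $C_c^\infty(-\rho,\rho)$ that equals 1 near 0. Then $\|K_\ell-\phi\|_1\le C\varepsilon$ and $\|\phi\|_{C^p}\le C\ell^{-p-1}$. Apply Lemma 2 to $g_{h_0}$ and to each difference $g_{h_i}-g_{h_{i-1}}$. This gives

$$|\phi*g_h(s_0)|\le C\ell^{-p-1}\varepsilon^\theta\sum_{i\ge0}h_i^{\,r(1-\theta)-\theta/2}.$$

The series converges because $\theta<2\gamma<r/(r+1/2)$.

Together, the three bounds give $\Omega(\varepsilon)\le C\varepsilon^{\theta-(p+1)\eta'}$. Since $\theta$ ranges over an open interval and $\eta'$ is arbitrarily small, (i) follows.

(ii) There is $t$ with $|t-t_0|\le\varepsilon$ such that $g=\beta_t$ satisfies $\|G*g\|^2_{L^2[0,T]}\le\varepsilon$. As $\beta$ is Lipschitz, it suffices to bound $g(s_0)$.

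Fix $x_0\in(\max(b,0),T)$. By Lemma 1(ii), $G*g$ is holomorphic and bounded on a fixed complex neighbourhood of $x_0$. Its derivative is bounded, so it is $O(\varepsilon^{1/3})$ on a fixed real interval about $x_0$. By the two-constants theorem it is $O(\varepsilon^{c_1})$ on a fixed disc about $x_0$, for some $c_1>0$. Cauchy's estimates give

$$|P_k(D)(G*g)(x_0)|\le C^k(2k)!\,\varepsilon^{c_1}.$$

Apply Lemma 1(i) to mollifications of $g$ and pass to the limit. Since $x_0$ lies to the right of the support of $g$,

$$P_k(D)(G*g)(x_0)=\pm c_\sigma\prod_{i=1}^{2k-2q}(2\sigma+i)\int g(s)(x_0-s)^{2\tau-2k-1}ds+Q_k*g(x_0).$$

Here $\sigma>0$ is essential. The product is at least $(2k-2q)!\ge C^{-k}(2k)!$. Put $y(s)=c_0(x_0-s)^{-2}$, with $c_0$ chosen so that $y$ maps a neighbourhood of $[-a,b]$ into a compact interval $[y_0,y_1]\subset(0,1)$. Then

$$\Big|\int g(s)(x_0-s)^{2\tau-1}y(s)^k\,ds\Big|\le C^k\Big\{\varepsilon^{c_1}+\frac1{(2k)!}\Big\},\qquad k\ge q.\tag{B.2}$$

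Only the high moments are small, so we multiply by a polynomial that removes the low powers. Let $\Theta_N(y)=P\{\mathrm{Bin}(dN,y)\ge N\}$. By Chernoff's bound, there is a fixed integer $d$ such that $1-e^{-N}\le\Theta_N\le1$ on $[y_0,1]$.

Write $2y-1=\cos\vartheta$. For $j\le N$, the product $\Theta_N(y)\cos j\vartheta$ is a polynomial in $y$ of degree at most $(d+1)N$, divisible by $y^N$. It is bounded by 1 on $[0,1]$, so its coefficients are at most $C^N$. By (B.2), for $N\ge q$,

$$\Big|\int g(s)(x_0-s)^{2\tau-1}\cos\{j\vartheta(s)\}\,ds\Big|\le Ce^{-N}+C^N\Big\{\varepsilon^{c_1}+\frac1{(2N)!}\Big\}.$$

This is $O(e^{-N})$ when $N=\lfloor c\log(1/\varepsilon)\rfloor$ with $c$ small.

After the smooth change of variable $s\mapsto\vartheta$, these integrals are cosine coefficients of a bounded, even, periodic function. That function is $C^r$ near $\vartheta(s_0)$, and its value there is a fixed nonzero multiple of $g(s_0)$. Convolution with $K_{2/N}$ retains only the frequencies $|j|\le N$. Hence $|g(s_0)|\le CN^{-r}+CNe^{-N}$. ∎

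## B.3 Nearly Invisible Regression Functions

**Lemma 4.** *Let $\sigma>0$, $a>0$, $s_0>0$ and $\theta>\omega(s_0,t_0)$. For all small $\varepsilon$ there is a smooth $g$, supported in a fixed compact subset of $(-a,b)$, such that*

$$\|g\|_{C^p}\le1,\qquad\|G*g\|_{C^p[0,T]}\le\varepsilon,\qquad|g(s_0)|\ge\varepsilon^\theta.$$

*Proof.* Put

$$I_0=[-a+6\rho,-6\rho],\qquad I_1=[b-6\rho,T+6\rho],\qquad J=(-6\rho,T+6\rho),$$

and let $\tilde\omega$ be the harmonic measure of the pair. Fix $\rho$ so small that $12\rho<a$, $s_0+9\rho<b$ and $\tilde\omega(s_0+\rho)<\theta$.

*Step 1: a function for the fractional Laplacian.* Let $\Phi$ map the complement of $I_0\cup I_1$ in the sphere conformally onto an annulus $\{e^{-\lambda}<|z|<1\}$, with $|\Phi|=e^{-\lambda\tilde\omega}$. After a rotation, $\Phi(\bar z)=\overline{\Phi(z)}$ and $\Phi>0$ on the gap between the intervals. Put

$$\Phi_N=\Phi^N\{\Phi-\Phi(\infty)\}.$$

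By injectivity, the second factor has no zero on the gap, so $\Phi_N$ has constant sign there. Cauchy's formula gives

$$\Phi_N(z)=\int_{I_0\cup I_1}\frac{\nu(y)}{z-y}dy,\qquad \nu(y)=-\pi^{-1}\operatorname{Im}\Phi_N(y+i0).$$

The function $\nu$ is continuous and vanishes at the four endpoints. Its modulus is at most 1 on $I_0$ and at most $e^{-\lambda N}$ on $I_1$.

Let $u$ be the extension (F1) of $1_{I_0}W\nu$. The Hilbert transform is bounded on $L^2$, so

$$\Big\|u-\frac{\sin\pi\sigma}{\pi}\,W\operatorname{Re}\Phi_N(\cdot+i0)\Big\|_{L^2(J)}\le Ce^{-\lambda N}.\tag{B.3}$$

Put $u_1=u\,1_{(-\infty,b-6\rho]}$. Then $\|u_1\|_1\le C$ and $\|u-u_1\|_1\le Ce^{-\lambda N}$.

*Step 2: transfer to $G$.* Take $k=\lceil N/\sqrt{\log N}\rceil$. Then $C^k=e^{o(N)}$, and $k^{-2k}\le e^{-\lambda N}$ for large $N$.

We use the standard iterated mollifier (Hörmander, 1990, Section 1.3). Let $\phi_k$ be the convolution of a fixed smooth density on $[-\rho/2,\rho/2]$ with $2k$ uniform densities on $[-\rho/(4k),\rho/(4k)]$. It is a density on $[-\rho,\rho]$, and it satisfies $\|\phi_k\|_{C^p}\le C$ and $\|\phi_k\|_{C^{2k+p}}\le(Ck)^{2k}$. Define

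$$w=\phi_k*u_1,\qquad g_0=k^{-2k}P_k(D)w.$$

The support of $g_0$ lies in $[-a+5\rho,b-5\rho]$, and

$$|g_0^{(i)}(x)|\le C^k\|u_1\|_{L^1[x-\rho,x+\rho]},\qquad i\le p.\tag{B.4}$$

By (F1), $|D|^{2\sigma}(\phi_k*u)=0$ on $(-5\rho,T+5\rho)$. On that interval, Lemma 1 gives

$$G*g_0^{(i)}=k^{-2k}\Big\{\big(|D|^{2k-2\tau}\phi_k^{(i)}\big)*(u_1-u)+Q_k*\phi_k^{(i)}*u_1\Big\}.$$

Using $\||D|^{2\sigma}\phi\|_\infty\le C\|\phi\|_{C^2}$, we conclude that

$$\|G*g_0\|_{C^p[0,T+3\rho]}\le C^k(e^{-\lambda N}+k^{-2k})\le C^ke^{-\lambda N}.\tag{B.5}$$

*Step 3: the value near $s_0$.* By (B.3) and the constant sign of $\Phi_N$ on the gap,

$$|w(s_0)|\ge c\exp\{-\lambda N\tilde\omega(s_0+\rho)\}$$

for large $N$. Put $v=(-\partial^2)^kw$. Since $w$ vanishes to the right of $b$, the definition of $g_0$ can be written as

$$M_0v(x)+\int_x^b\sum_{j=1}^k(-1)^jM_j\frac{(y-x)^{2j-1}}{(2j-1)!}\,v(y)\,dy=k^{2k}g_0(x).$$

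The kernel is bounded uniformly in $k$, and $|M_0|\ge1/A$. Gronwall's inequality gives $\sup_{x\ge s_0}|v|\le Ck^{2k}\sup_{x\ge s_0}|g_0|$. Taylor's formula at $b$ gives $|w(s_0)|\le T^{2k}\sup_{x\ge s_0}|v|/(2k)!$. Since $k^{2k}/(2k)!\le e^k$,

$$\sup_{x\ge s_0}|g_0(x)|\ge C^{-k}\exp\{-\lambda N\tilde\omega(s_0+\rho)\}.$$

For $x\ge s_0+3\rho$, on the other hand, (B.3) and (B.4) give $|g_0(x)|\le C^k\exp\{-\lambda N\tilde\omega(s_0+2\rho)\}$. As $\tilde\omega$ is strictly increasing, for large $N$ the supremum is attained at some $s_1\in[s_0,s_0+3\rho]$.

Finally, set $g(x)=C_1^{-k}g_0(x+s_1-s_0)$ with $C_1$ large, and take $N=\lceil\lambda^{-1}\log(1/\varepsilon)\rceil$. The support lies in $[-a+2\rho,b-5\rho]$. The first two claims follow from (B.4) and (B.5), and $|g(s_0)|\ge\varepsilon^{\tilde\omega(s_0+\rho)+o(1)}$. ∎

**Lemma 5.** *Let $g_n$ be smooth, bounded in $C^r$, and supported in a fixed compact subset of $(-a,b)$. If $\|G*g_n\|_{C^q[0,T]}\le n^{-1/2}$, then $R_n^*(G)\ge c|g_n(s_0)|$ and $R_n\ge c|g_n(s_0)|$.*

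*Proof.* Let $\chi$ be a fixed smooth bump with $\chi(t_0)=1$, so narrow that $\Delta_t$ contains the support of $g_n$ whenever $\chi(t)\ne0$. Take $X$ centred Gaussian, $\alpha=0$, and

$$\beta_\pm(s,t)=\pm c\chi(t)g_n(s),\qquad\zeta(t)=c\chi(t)Z,$$

where $Z$ is an independent standard normal variable. For small $c$, both models satisfy (A2) and (A4). The complete curves are equivalent to the pair

$$\big(X|_{[0,T]},\ \pm\langle g_n,X\rangle+Z\big).\tag{B.6}$$

Put $\Pi=E\{\langle g_n,X\rangle\mid X|_{[0,T]}\}$. The conditional laws of the second coordinate are normal, with means $\pm\Pi$ and a common variance of at least 1. The Kullback–Leibler divergence per subject is thus at most $2E\Pi^2$. By mean-square continuity,

$$E\Pi^2=\sup_{0\ne\psi\in C_c^\infty(0,T)}\frac{\langle\psi,G*g_n\rangle^2}{\operatorname{var}\langle\psi,X\rangle}.$$

Extending $G*g_n$ from $[0,T]$ to a function in the Sobolev space $H^q(\mathbb R)$ bounds the numerator by $Cn^{-1}\|\psi\|^2_{H^{-q}}$. For the denominator,

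$$\operatorname{var}\langle\psi,X\rangle\ge c\int_{|\xi|\ge A}|\hat\psi(\xi)|^2(1+\xi^2)^{-q}d\xi\ge c\|\psi\|^2_{H^{-q}}.$$

Suppose the last inequality failed. There would be $\psi_j$ of unit $H^{-q}$ norm whose integrals over $|\xi|\ge A$ tend to 0. The $\hat\psi_j$ are entire and locally uniformly bounded, because the supports lie in $[0,T]$. A subsequence converges locally uniformly, and its limit vanishes for real $|\xi|\ge A$, hence everywhere. The integrals over $|\xi|<A$ then also tend to 0, a contradiction.

The divergence for $n$ subjects is therefore bounded. The two-point bound (Tsybakov, 2009, Theorem 2.2) gives the claim for $R_n^*(G)$. Sparse data are obtained from complete curves by independent randomization, so the same pair bounds $R_n$. ∎

If $G*g_n=0$ on $[0,T]$, then $\Pi=0$ and the two laws of (B.6) coincide. This observation does not use (A3).

## B.4 Proofs of the Main Results

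**Proof of Theorem 3.** Part (i) follows from Lemmas 4 and 5 with $\varepsilon=n^{-1/2}$, on letting $\theta\downarrow\omega(s_0,t_0)$.

For (ii), choose $\rho\le1/2$ with $[s_0-2\rho,s_0+2\rho]\subset(-a,\min(b,0))$. Let $\chi$ be a cutoff supported in $[-2\rho,2\rho]$ and equal to 1 on $[-\rho,\rho]$. Put

$$g(s_0+x)=N^{-r}\chi(x)e^{-Nx^2}\cos Nx.$$

Then $\|g\|_{C^j}\le C_jN^{j-r}$ for integers $j$, so $g$ is bounded in $C^r$ by interpolation. Also $g(s_0)=N^{-r}$.

For $u\in[0,T]$ and $i\le q$, Lemma 1(ii) shows that $G^{(i)}(u-s_0-z)$ is holomorphic and uniformly bounded near the rectangle $|\operatorname{Re}z|\le\rho$, $0\le\operatorname{Im}z\le\rho$. In the integral for $(G*g)^{(i)}(u)$, write the cosine as a real part. Then move the segment $[-\rho,\rho]$ to the other three sides of the rectangle. On those sides, and for real $|z|\ge\rho$, we have $|e^{iNz-Nz^2}|\le e^{-N\rho^2}$. Hence $\|G*g\|_{C^q[0,T]}\le Ce^{-N\rho^2}$. Take $N=C\log n$ and apply Lemma 5. ∎

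**Proof of Theorem 1.** *Upper bound.* Put $\hat e=\|\hat S-S\|_{L^2[-2T,2T]}$. The functions $\beta_t$ have uniformly bounded total variation, so

$$\sup_{\beta\in\mathcal B}\|(\hat{\mathcal T}-\mathcal T)\beta\|_2\le C\hat e.$$

Let $\hat\Omega$ be the modulus of $\hat{\mathcal T}$. Since $\mathcal B$ is convex and contains 0,

$$\hat\Omega(\varepsilon)\le\Omega(\varepsilon+C\hat e)\le(1+C\hat e/\varepsilon)\,\Omega(\varepsilon).$$

Give $C^r\times L^2$ the norm $\max(\|\beta\|_{C^r}/L,\ \|y\|_2/\varepsilon)$. On the graph of $\hat{\mathcal T}$, the functional $\beta(s_0,t_0)$ has norm $\hat\Omega(\varepsilon)$. Extend it by the Hahn–Banach theorem, and let $\Psi$ represent the $L^2$ component of the extension. Then $\hat J(\Psi)\le\hat\Omega(\varepsilon)$, and so $\hat J(\hat\Psi)\le\hat\Omega(\varepsilon)+1/n$.

Given the first half of the sample, the bias of $\hat\beta$ is at most $\hat J(\hat\Psi)+C\hat e\|\hat\Psi\|_2$. Its standard deviation is at most $C\varepsilon\|\hat\Psi\|_2$. The conditional risk is therefore at most $C(1+\hat e/\varepsilon)^2\{\Omega(\varepsilon)+1/n\}$. By (3.2),

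$$E|\hat\beta-\beta(s_0,t_0)|\le C\{\Omega(n^{-1/2+\eta})+1/n\}.\tag{B.7}$$

Lemma 3(i) now gives the upper bound.

*Lower bound.* When $\omega_0<1$, Lemmas 4 and 5 give $R_n\ge n^{-\omega_0/2-o(1)}$. Since $\gamma<1/2$, it remains to show that $R_n\ge cn^{-\gamma}$ in all cases.

Take $X$ centred Gaussian, $\alpha=\zeta=0$, and normal measurement errors of a small fixed variance $v$. Let $\phi\in C_c^\infty(-1,1)$ have $\phi(0)=1$ and vanishing moments of all orders below $2q$. Put $\phi_h(s)=\phi\{(s-s_0)/h\}$ and

$$\beta_\pm(s,t)=\pm ch^r\phi_h(s)\,\phi\{(t-t_0)/h\}.$$

For small $c$ and $h$, these surfaces lie in $\mathcal B$ and are supported inside the windows.

We have $|\hat\phi(\xi)|\le C|\xi|^{2q}$. The frequencies $|\xi|<A$ therefore contribute $O(h^{2q+1})$ to $G*\phi_h$, uniformly. By Plancherel's theorem, the other frequencies contribute a function of squared norm $O(h^{4\tau+1})$. Since $t_0>s_0$ and $G$ is smooth away from 0, we also have $G*\phi_h=O(h^{2q+1})$ near $t_0$. Hence

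$$\|\mathcal T\beta_+\|_2^2+\int_0^T(\mathcal T\beta_+)(t,t)^2\,dt\le Ch^{2r+4\tau+2}.$$

Given the visit times, the data of one subject are centred Gaussian with covariance matrices $\Sigma_\pm\ge vI$. These differ only in the predictor–response entries, by $2(\mathcal T\beta_+)(T_{ij},T_{il})$. The divergence is at most $\|\Sigma_+-\Sigma_-\|_F^2/(2v^2)$. Averaging over the times bounds the total divergence by $Cnh^{2r+4\tau+2}$. Take $h=n^{-1/(2r+4\tau+2)}$ and apply the two-point bound. ∎

**Proof of Theorem 2.** The upper bound follows from (B.7) and Lemma 3(ii). The lower bound follows from Lemma 5, applied to the function in the proof of Theorem 3(ii).

For a Matérn density $c(\kappa^2+\xi^2)^{-\tau}$ with integer $\tau$, put $g=(\kappa^2-\partial^2)^\tau\phi$. Choose $\phi$ smooth and compactly supported in $(-a,\min(b,0))$, with $g(s_0)\ne0$. Then $G*g=c\phi$ vanishes on $[0,T]$, so the two laws of (B.6) coincide. ∎

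**Proof of Proposition 1.** Choose $x_0>0$ with $s_0+2x_0<a$. Let $\phi\ge0$ be a narrow smooth bump at $-x_0$. Let $\psi\ge0$ be an even sum of narrow smooth bumps at $\pm(s_0+x_0)$, with $\int\psi\le1/2$.

Take the spectral density $\{1+\xi^2+\hat\psi(\xi)\}^{-1}$. Then $M(z)=1+z+z\hat\psi(z^{-1/2})$, which is positive and infinitely differentiable on $[0,\infty)$ because $\hat\psi$ is a Schwartz function. The function $g=\phi-\phi''+\psi*\phi$ is supported in $(-a,b)$ and has $g(s_0)>0$. Since $G*g=\phi$ vanishes on $[0,T]$, the two laws of (B.6) coincide. ∎

# Appendix C. Estimation Procedures

Arrange the subjects in the second half of the sample in disjoint pairs $(i,i')$. Let $\hat L(\Psi)$ be the average over the pairs of

$$\frac{X_{i1}}{f(T_{i1})}\left\{\frac{\Psi(T_{i1},T_{i2})\,Y_{i2}}{f(T_{i2})}-\frac{\Psi(T_{i1},T_{i'2})\,Y_{i'2}}{f(T_{i'2})}\right\}.$$

The second term removes the product of the unknown means, so the expectation is $\langle\Psi,\mathcal T\beta\rangle$. The fourth-moment bounds and $f\ge1/B$ give variance at most $C\|\Psi\|_2^2/n$.

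For $0\le x\le T/2$, define $\hat S(x)$ by the same formula on the first half, with $X$ in place of $Y$ and with

$$\Psi(u,t)=\frac2T\,1\{t\le T/2,\ 0\le u-t\le x\}.$$

It is unbiased for $S(x)$, with variance at most $C/n$.

Longer lags, including those longer than the study, are obtained by least squares extrapolation, as in Demanet and Townsend (2019). Put $d=\lfloor\eta\log_{10}n\rfloor$. Project $y\mapsto\hat S(e^y)$ onto the polynomials of degree at most $d$ in $L^2[\log(T/4),\log(T/2)]$. For $T/2<x\le2T$, let $\hat S(x)$ be the value of this polynomial at $\log x$. Finally, extend $\hat S$ as an odd function.

When the fitting interval is rescaled to $[-1,1]$, the evaluation points lie in $[1,5]$. There the Legendre polynomial of degree $j$ is at most $(5+\sqrt{24})^j$, and $5+\sqrt{24}<10$. Projection followed by evaluation therefore has norm at most $C10^d\le Cn^\eta$.

By Lemma 1(ii), for each $\kappa>0$, a polynomial of degree $d$ approximates $S(e^y)$ on $[\log(T/4),\log 2T]$ to within $C_\kappa\kappa^d$. Choose $\kappa$ so that $\kappa^d=O(n^{-1/2})$. Then

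$$\|\hat S-S\|_{L^2[-2T,2T]}\le Cn^\eta\big(\|\hat S-S\|_{L^2[0,T/2]}+n^{-1/2}\big),$$

which proves (3.2).
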